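\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\off}{\operatorname{off}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{\bf An Almost Linear Time Lower Bound for Query-Efficient Binary Search
in Subcubic Graphs of Small Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary search on a graph, a strategy looks for an unknown target vertex, and a query to any other vertex returns a neighbor that is closer to the target.
Each reply may be wrong with probability $\frac12-\varepsilon$.
Dereniowski, \L{}ukasiewicz and Uzna\'nski showed that, given adjacency lists and a distance oracle, $\bigo(\varepsilon^{-2}\log n)$ queries suffice with average time $\bigo(n+\varepsilon^{-2}D\Delta\log n)$ per query, where $n$ is the order, $D$ the diameter and $\Delta$ the maximum degree of the graph.
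They asked for lower bounds, and for tradeoffs between queries and time.

We prove that the additive term $n$ is necessary up to a subpolynomial factor, already without noise and for much larger query budgets.
For $\log_2n\le Q\le 2^{o(\sqrt{\log n})}$, every randomized strategy with $Q$ queries must access the adjacency lists or the distance oracle at least $n/Q^{\bigo(\log Q)}$ times, preprocessing included, on some graph of maximum degree $3$ and diameter $Q^{\bigo(\log Q)}$.
In particular, polylogarithmically many queries force time $n/(\log n)^{\bigo(\log\log n)}$ on graphs with $D\Delta=(\log n)^{\bigo(\log\log n)}$.
The bound holds even if each reply lists all neighbors that are closer to the target.
\end{abstract}

\section{Introduction}

Searching a sorted array amounts to locating a vertex on a path.
Onak and Parys~\cite{OP} carried this problem over to trees, and Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS} to all graphs.

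\begin{description}
\item[Problem formulation.]
A connected, undirected and unweighted graph on $n$ vertices contains an unknown \emph{target}.
A \emph{strategy} adaptively \emph{queries} vertices.
A correct reply at $q$ is $q$ itself if $q$ is the target, and otherwise a neighbor of $q$ that is closer to the target.
Independently, with probability $p=\frac12-\varepsilon$, a reply is replaced by an arbitrary one.
The strategy has to output the target.
\end{description}

It is known that $\log_2n$ queries suffice for $p=0$, and $\bigo(\varepsilon^{-2}\log n)$ in general~\cite{EKS,DTUW}.
Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU} studied the time needed to choose these queries.
By approximating a median from a random sample, they obtained time $\bigo(\varepsilon^{-1}n\log n)$ per query.
For graphs of diameter $D$ and maximum degree $\Delta$ they obtained average time
\begin{equation}\label{eq:dlu}
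\bigo\left(n+\varepsilon^{-2}D\Delta\log n\right)
\end{equation}
per query~\cite[Theorems~1.6 and~1.7]{DLU}.
The second term of~\eqref{eq:dlu} pays for a local search.
The first pays only for updating vertex weights and sampling from them, and yet it dominates when $D\Delta$ is small.
The open problems in~\cite{DLU} ask how far the time can be reduced, whether lower bounds exist, and how time trades off against queries.
We address them in the following form.

\begin{description}
\item[Research question.]
On graphs of small degree and diameter, can the term $n$ in~\eqref{eq:dlu} be avoided, perhaps by asking more queries?
\end{description}

We give the strategy the same access to the graph as in~\cite{DLU}.
The vertex set is $[n]=\{1,\dots,n\}$.
A \emph{probe} returns either the adjacency list of any chosen vertex, or the exact distance $d(x,y)$ between any two chosen vertices.
Thus probes concern the graph, while queries concern the target.
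We count all probes, including those made before the first query, and other computation is free.
A lower bound on probes is therefore a lower bound on time.

\subsection{Motivation}

In the interactive learning framework of Emamjomeh-Zadeh and Kempe~\cite{EK}, vertices stand for rankings, clusterings or classifiers.
The graph is then too large to scan, although its degree and diameter are small and its distances are often easy to compute.
Removing the term $n$ from~\eqref{eq:dlu} would give one efficient learner for all such applications.

Such a learner is known under an extra assumption.
Theorem~2.6 of~\cite{EK} assumes an oracle that samples vertices approximately in proportion to their current weights, and finds a good query from a number of samples and local steps that is polynomial in $D$, $\Delta$ and $\log n$.
Our result shows that adjacency lists and exact distances cannot replace this oracle.

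\subsection{Our Results and Techniques}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is a constant $c>0$ with the following property.
Let $n\ge4$ and $Q\ge\log_2n$ be integers such that $W=Q^{c\log_2Q}$ is at most $n$.
Then there is a family of connected graphs on $[n]$, of maximum degree $3$ and diameter at most $W$, for which the following holds.
If a randomized strategy makes at most $Q$ queries and at most $P$ probes, and finds every target in every graph of the family with probability at least $\frac12$, then
\[P\ge n/W.\]
This is true for $p=0$, even if a reply lists all neighbors that are closer to the target.
\end{restatable}

The strategy may know the family in advance.
Since neither noise nor adversarial tie-breaking is used, the bound applies to every noise level.

\begin{restatable}{corollary}{maincor}\label{cor:main}
Fix $0\le p<\frac12$, and consider a strategy that succeeds on all graphs with probability at least $\frac12$ and accesses the graph only through probes.
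\begin{enumerate}[label=(\roman*)]
\item If it asks $(\log n)^{\bigo(1)}$ queries, then it needs average time $n/(\log n)^{\bigo(\log\log n)}$ per query on some graphs with $\Delta=3$ and $D\le(\log n)^{\bigo(\log\log n)}$.
\item If it asks $2^{o(\sqrt{\log n})}$ queries, then it needs average time $n^{1-o(1)}$ per query on some graphs with $\Delta=3$ and $D=n^{o(1)}$.
\end{enumerate}
In particular, for no constant $\alpha>0$ can~\eqref{eq:dlu} be improved to $n^{1-\alpha}(\varepsilon^{-1}D\Delta\log n)^{\bigo(1)}$.
\end{restatable}

Our graphs consist of a small public graph, called a \emph{maze}, and $N=n/Q^{\bigo(\log Q)}$ possible targets.
Each of them has a random string of $m\ge Q$ digits, its \emph{secret}.
The secret selects some vertices of the maze, its \emph{exits}, and long private paths lead from the exits to that target.
With good probability, each query reveals at most one further digit of the true target's secret, and no exit is found before all digits are known.
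A short prefix of the secret already determines the target, which is why $\log_2n$ queries suffice.
To use the prefix, however, a strategy has to scan the $N$ secrets for a match.

The difficulty is to keep the maze small.
A tree that branches on each digit in turn has size exponential in $m$, and so is larger than the whole graph.
We show how to double the number of digits at a polynomial cost in size.
For this we merge the branches of one maze before they enter a second maze.
A branch that carries a shortest path must first pass that path on to an exit, and we put this exit at a secret position along a long track.

In an undirected graph, such a position is hard to hide.
Private paths of other targets create long cycles.
The point of a cycle at which replies change direction measures a difference of two distances to the target, and such measurements would permit a binary search along the track.
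We prevent this by routing each measurement through a long chain of intermediate reference values.
The discrepancy that would betray the exit appears at just one place in the chain, and that place is secret too.

\subsection{Related Work}

The number of queries in noisy graph search is known up to lower-order terms~\cite{EKS,DTUW,DLU25}.
The computational hardness results of~\cite{EKS} are conditional, and concern a different task, namely computing the optimal number of queries for a given graph.
Deligkas, Mertzios and Spirakis~\cite{DMS} prove lower bounds on queries when replies or medians are approximate, and when there are several targets.
Chang~\cite{Chang} bounds the number of distance evaluations needed to approximate a metric median deterministically.
Har-Peled~\cite{HP} counts both exploration steps and comparisons when searching an implicitly given ordered tree.
We are not aware of an earlier almost linear lower bound for query-efficient strategies on graphs of small degree and diameter when both kinds of probes are available.

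Several ingredients have precedents.
Finding an exit is a local search problem, for which black-box lower bounds go back to Aldous~\cite{Aldous}; here the function searched must also be a distance function of an undirected graph.
Revealing one coordinate per query is the usual pattern of chain constructions in optimization, see e.g.~\cite{CDHS}.
Lowering degrees by binary trees while controlling distances is also standard, see e.g.~\cite{KUZ}.

\subsection{Outline}

Section~\ref{sec:generic} defines mazes and turns any maze into a hard instance.
Section~\ref{sec:doubling} describes the doubling step, and Section~\ref{sec:guarantees} proves that it produces a maze.
Section~\ref{sec:main} reduces the degree to $3$ and completes the proofs.

\section{The Generic Instance}\label{sec:generic}

Fix $M\ge2$.
A \emph{secret} is a string $\sigma\in[M]^m$.
A \emph{guess} is a pair $(i,v)\in[m]\times[M]$, and it is \emph{right} for $\sigma$ if $\sigma_i=v$.

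\begin{definition}\label{def:maze}
A \emph{maze} with $m$ digits is a connected graph $Z$ with a root $r$, a set $\Pi\not\ni r$ of vertices called \emph{ports}, and the following data.
\begin{itemize}
\item Each vertex $x$ has a set $\gamma(x)$ of guesses.
We call $x$ \emph{$a$-blind} for $\sigma$ if no guess $(i,v)\in\gamma(x)$ with $i\ge a$ is right for $\sigma$.
\item Each port $\pi$ has an integer $w(\pi)$ and a nonempty \emph{box} $S(\pi)=S_1(\pi)\times\dots\times S_m(\pi)\subseteq[M]^m$.
The last factor is a singleton $\{v\}$, and $(m,v)\in\gamma(\pi)$.
We call $\pi$ an \emph{exit} of $\sigma$ if $\sigma\in S(\pi)$.
\item Each secret $\sigma$ has an integer \emph{potential} $\varphi_\sigma$ on the vertices, which is $0$ at $r$ and changes by at most $1$ along an edge.
We write $\partial_\sigma(x)$ for the set of neighbors of $x$ of smaller potential.
\end{itemize}
We require the following for all secrets $\sigma,\tau$ and all $a\in[m]$.
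\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} The set $\partial_\sigma(x)$ is empty exactly when $x$ is an exit of $\sigma$, and then $\varphi_\sigma(x)=w(x)$.
\item\label{M2} If $\sigma$ and $\tau$ agree in the first $a$ digits and $x$ is $a$-blind for both, then $\partial_\sigma(x)=\partial_\tau(x)$. If this $x$ is a port, then also $\varphi_\sigma(x)=\varphi_\tau(x)$.
\item\label{M3} If an exit $e$ of $\tau$ minimizes $\varphi_\sigma+\varphi_\tau$ over all vertices, then every guess of $e$ is right for $\tau$.
\end{enumerate}
The maze has \emph{width} $\kappa$ if each vertex has at most $\kappa$ guesses and each box has at most $\kappa$ factors different from $[M]$.
\end{definition}

An exit has a right guess at the last digit, so a vertex that is $a$-blind for $\sigma$ is not an exit of $\sigma$.
By~\ref{M1}, a path of decreasing potential leads from every vertex to an exit. Hence
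\begin{equation}\label{eq:potential}
\varphi_\sigma(x)=\min\{d_Z(x,\pi)+w(\pi):\pi\text{ is an exit of }\sigma\}.
\end{equation}
Along a path on which $\varphi_\tau$ decreases, $\varphi_\sigma+\varphi_\tau$ does not increase.
So this sum always attains its minimum at some exit of $\tau$.

\paragraph{The graph.}
Let $N=2^\ell\ge2$.
Make each port the root of a new complete binary tree with $N$ leaves.
Call the result $Z^+$, and let $D_0$ be its diameter plus one.
Every box is nonempty, so $w(\pi)$ is a value of some potential and $|w(\pi)|<D_0$.

Given secrets $\sigma^1,\dots,\sigma^N$, we obtain a graph $G$ by adding a \emph{region} for each $u\in[N]$.
It contains a vertex $t_u$ and, for each port $\pi$, a \emph{cable}.
This is a new path of length $2D_0+w(\pi)-1$ starting at the $u$-th leaf of the tree of $\pi$; the leaf is not part of the region.
The far end of the cable is adjacent to $t_u$ exactly when $\pi$ is an exit of $\sigma^u$.
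Only these last edges depend on the secrets.

Crossing a region takes more than $2D_0$ steps, so shortest paths between vertices of $Z^+$ stay in $Z^+$.
Together with~\eqref{eq:potential}, this gives
\begin{equation}\label{eq:distance}
d_G(x,t_u)=\ell+2D_0+\varphi_{\sigma^u}(x)\qquad\text{for }x\in V(Z).
\end{equation}

We first study a game in which the target is $t_{u^*}$ for an unknown index $u^*$.
A \emph{read} reveals $\sigma^u$ for a chosen $u$.
A \emph{full query} at a vertex returns all its neighbors that are closer to the target.

We extend guesses, and with them blindness, to all of $G$.
The vertices in the tree and on the cables of a port $\pi$ receive $\gamma(\pi)$.
All vertices of region $u$ also receive the $m$ guesses $(i,\sigma^u_i)$.

\begin{lemma}\label{lem:answer}
Let $\sigma=\sigma^{u^*}$, and let $x$ be a vertex outside region $u^*$ that is $a$-blind for $\sigma$.
The answer to a full query at $x$ is determined by $x$, by $\sigma_1,\dots,\sigma_a$, and by the secret of the region containing $x$, if there is one.
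\end{lemma}
\begin{proof}
From the tree of a port that is not an exit of $\sigma$, all shortest paths to the target go up to that port.
This settles the case of tree vertices.
For $x\in V(Z)$ it shows, with~\eqref{eq:distance}, that the answer is $\partial_\sigma(x)$, and~\ref{M2} applies.

Let $x$ lie in region $u$, and put $\tau=\sigma^u$.
Then $\tau_i\ne\sigma_i$ for all $i\ge a$.
In particular $\tau_m\ne\sigma_m$, so no exit of $\tau$ is an exit of $\sigma$.
The best route from $t_u$ to the target along the cable of an exit $\pi$ of $\tau$ therefore has length
\[4D_0+2\ell+\varphi_\tau(\pi)+\varphi_\sigma(\pi).\]
By~\ref{M3}, every minimizing $\pi$ belongs to the set of exits of $\tau$ whose guesses are all right for $\tau$.
This set depends only on $\tau$, and its members are $a$-blind for $\sigma$.
By~\ref{M2}, the given data determine $\varphi_\sigma$ on it.
Hence they determine the answer at $t_u$ and the distance from $t_u$ to the target.

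Finally, let $x$ be on the cable of a port $\pi$.
Then $\pi$ is $a$-blind, so the leaf at which the cable starts is at distance $2\ell+2D_0+\varphi_\sigma(\pi)$ from the target, and~\ref{M2} determines this number.
A path from $x$ can leave the cable only through this leaf or through $t_u$, so the answer at $x$ is determined as well.
\end{proof}

\begin{lemma}\label{lem:game}
Let the maze have width $3m$, and let $M\ge16m^2$.
Choose $\sigma^1,\dots,\sigma^N$ and $u^*$ independently and uniformly.
An algorithm with at most $P'$ reads and at most $Q\le m$ full queries outputs $u^*$ with probability at most $\frac14+(P'+Q+1)/N$.
\end{lemma}
\begin{proof}
By averaging, we may assume that the algorithm is deterministic.
Generate the input by drawing $\sigma^1,\dots,\sigma^N$, one more secret $\sigma$, and $u^*$, all independently, and then replacing $\sigma^{u^*}$ with $\sigma$.

Consider an \emph{ideal run}, in which all regions keep their original secrets.
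Reads return these secrets.
The $a$-th query receives the answer that Lemma~\ref{lem:answer} assigns to the queried vertex, the secret of its region and $\sigma_1,\dots,\sigma_a$.
If the lemma assigns none, it receives a fixed default answer.
The run is stopped if it would exceed a budget.

The $a$-th queried vertex and its guesses depend only on the original secrets and on $\sigma_1,\dots,\sigma_{a-1}$.
It has at most $4m$ guesses, so it fails to be $a$-blind for $\sigma$ with probability at most $4m/M$.
The total over all queries is at most $4m^2/M\le\frac14$.

The ideal run is independent of $u^*$, and its reads, queries and output involve at most $P'+Q+1$ regions.
It involves region $u^*$ with probability at most $(P'+Q+1)/N$.
If neither event occurs, then by Lemma~\ref{lem:answer} and induction over the steps the real run equals the ideal run, and its output is wrong.
\end{proof}

\section{Doubling the Maze}\label{sec:doubling}

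This section and the next prove the following.

\begin{lemma}\label{lem:maze}
For every $M\ge2$ and every power of two $m\ge2$ there is a maze with $m$ digits, width $3\log_2m$ and $(mM)^{\bigo(\log m)}$ vertices.
\end{lemma}

For $m=2$, take the complete $M$-ary tree of depth two.
The root has no guesses, and its $u$-th child has the guess $(1,u)$.
The leaf $x_{uv}$ is a port with guesses $(1,u),(2,v)$, box $\{u\}\times\{v\}$ and $w=-2$.
Put $\varphi_\sigma(x)=d(x,x_{\sigma_1\sigma_2})-2$.
Properties~\ref{M1} and~\ref{M3} are immediate.
For~\ref{M2} only $a=1$ matters.
A $1$-blind vertex is the root or lies in a branch other than $\sigma_1$, and there $\partial_\sigma$ and $\varphi_\sigma$ depend only on $\sigma_1$.

Now let $Z$ be a maze with $m\ge2$ digits and width $\kappa$.
We build a maze with $2m$ digits, and write its secrets as $\sigma=(\sigma',\sigma'')$ with $\sigma',\sigma''\in[M]^m$.
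Potentials with a primed subscript are those of $Z$.
Set
\[R=\operatorname{diam}(Z)+1,\qquad B=3R,\qquad L=(m+2)B,\qquad C=mM^2,\qquad T=C+M+4.\]
All potentials of $Z$ and all numbers $w(\pi)$ lie strictly between $-R$ and $R$.

\subsection{The graph}

The new graph has one copy of $Z$, the \emph{base}, whose root remains the root.
It also has $M$ identical \emph{wings}, numbered by $[M]$, each attached to the root and the ports of the base.
Base vertices are not part of any wing.

Let $\Pi^*=\Pi\cup\{h_1,h_2\}$, where the \emph{helpers} $h_1,h_2$ are two extra names for the root of the base.
We treat them as ports with
\[w(h_k)=-2R,\qquad\gamma(h_k)=\emptyset,\qquad S_k(h_k)=\emptyset,\qquad S_i(h_k)=[M]\ \text{ for }i\ne k.\]
A helper is never an exit.
Helpers will provide the shortest routes through wings that contain no exit, so that those wings do not point to the exits of the base.

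A \emph{column} is a triple $(i,v,j)\in[m]\times[M]\times[M]$, which we identify with its rank $t\in[C]$ in lexicographic order.
A \emph{link} is a path with new inner vertices, and has length $L$ unless stated otherwise.
Each wing consists of the following parts.

\begin{description}
\item[Hubs.]
There is a copy $H(t,l)$ of $Z$ for each column $t$ and each \emph{row} $l\in[M+1]$, and one further copy $H^*$.

\item[Tracks.]
Each $\pi\in\Pi^*$ has nodes $(\pi,1),\dots,(\pi,C)$.
An \emph{entry link} of length $L+w(\pi)$ goes from the base vertex $\pi$ to $(\pi,1)$.
\emph{Track links} go from $(\pi,t)$ to $(\pi,t+1)$, and a last track link, of length $(M+4)L$, goes from $(\pi,C)$ to the root of $H^*$.

\item[Wires.]
A \emph{wire} of column $t$ that starts in row $k$ at an existing vertex $y_k$ has new nodes $y_{k+1},\dots,y_{M+1}$.
A link goes from each $y_l$ to $y_{l+1}$.
For each $l>k$, a \emph{side link} goes from $y_l$ to the root of $H(t,l)$.
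Column $t=(i,v,j)$ has two kinds of wires.
A \emph{track wire} starts in row $0$ at $(\pi,t)$, for each $\pi\in\Pi^*$ with $v\in S_i(\pi)$.
A \emph{hub wire} starts in row $l$ at each port of $H(t,l)$; for $l=M+1$ it is a single vertex.

\item[Leaves.]
The last node of a track wire of $\pi$ has one pendant leaf for each set $J\subseteq\{b\in[m]:S_b(\pi)\ne[M]\}$.
\end{description}

Note that every column contains a track wire of some helper.
We say that $\pi\in\Pi^*$ \emph{owns} its track and its track wires, with all their links and leaves, but without hub roots and base vertices.

The new ports of wing $c$ and their boxes are listed below, where $t=(i,v,j)$.
If the conditions in a line cannot be satisfied, that vertex is not made a port.
There are no other ports.

\begin{center}
\begin{tabular}{p{0.42\textwidth}|p{0.5\textwidth}}
port & conditions defining its box\\\hline
port $\pi$ of $H^*$ & $\sigma'_m=c$, \ $\sigma''\in S(\pi)$\\
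last node of the wire from port $\pi$ of $H(t,l)$ & $\sigma'_m=c$, \ $\sigma'_i=v$, \ $\sigma''\in S(\pi)$\\
leaf $J$ of the wire from $(\pi,t)$ & $\sigma'_m=c$, \ $\sigma'_i=v$, \ $\sigma''_m=j$, \ $\{b:\sigma'_b\notin S_b(\pi)\}=J$
\end{tabular}
\end{center}

Base vertices keep their guesses.
The vertices of wing $c$ receive guesses by the following rules.
A guess given to a link goes to its inner vertices, and \emph{shifting} turns a guess $(i,v)$ into $(m+i,v)$.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} Every vertex receives $(m,c)$.
\item\label{G2} The vertices owned by $\pi$ receive $\gamma(\pi)$.
\item\label{G3} A hub vertex receives its guesses in $Z$, shifted. A hub wire, with its side links, receives the shifted guesses of the port at which it starts.
\item\label{G4} For $t=(i,v,j)$, the guess $(2m,j)$ goes to each node $(\pi,t)$, to the track link leaving it, and to the wire starting there, with its side links and leaves.
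\item\label{G5} For $l\in[M]$, the guess $(2m,l)$ goes to each wire node $y_l$ and to the link from $y_l$ to $y_{l+1}$.
\end{enumerate}
The new width is $\kappa+3$.
By~\ref{G3} and~\ref{G4}, each new port carries the guess that matches the last factor of its box.

\subsection{The potential}

Fix $\sigma=(\sigma',\sigma'')$ and put $z=\sigma''_m$.
Wing number $\sigma'_m$ is \emph{live}, and the other wings are \emph{dead}.
In the live wing, column $(i,v,j)$ is live if $v=\sigma'_i$, and dead otherwise.
As a part of the graph, a column consists of its hubs and its wires, with their links and leaves, but without the track nodes.
A wire of a live column is \emph{open} if it is a track wire and $j=z$, or if it is a hub wire starting at an exit of $\sigma''$.
The other wires of live columns are \emph{closed}.

On the base, let $\varphi_\sigma=\varphi_{\sigma'}$.
In the live wing, at track nodes, in $H^*$, and at the hubs and wire nodes of live columns, let
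\[\varphi_\sigma(x)=\off(x)-L\cdot\operatorname{height}(x).\]
The height and the offset $\off(x)$ are given by the next table.
There $t=(i,v,j)$, and $\delta(j,l)$ equals $B$ if $\max(j,l)>z$ and $0$ otherwise.

\begin{center}
\begin{tabular}{l|l|l}
vertex & height & offset\\\hline
track node $(\pi,t)$ & $t$ & $B\cdot|\{b\in[m]:\sigma'_b\notin S_b(\pi)\text{ or }(b,\sigma'_b,z)<t\}|$\\
$x$ in $H^*$ & $T$ & $mB+\varphi_{\sigma''}(x)$\\
$x$ in $H(t,l)$ & $t+l$ & $\delta(j,l)+\varphi_{\sigma''}(x)$\\
new node $y_l$ of an open wire & $t+l$ & the offset of the starting vertex of the wire\\
new node $y_l$ of a closed wire & $t+l$ & $L+\delta(j,l)$
\end{tabular}
\end{center}

A leaf of a live column has the value of its neighbor minus one if it is an exit of $\sigma$, and plus one otherwise.
If a link of length $\lambda$ has ends with values $\alpha$ and $\beta$ already assigned, its vertex at distance $s$ from the first end has value $\min(\alpha+s,\beta+\lambda-s)$.

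Finally, let $X$ be a dead wing or a dead column.
Its \emph{attachments} are the vertices outside $X$ that have a neighbor in $X$.
For $x\in X$ put
\begin{equation}\label{eq:dead}
\varphi_\sigma(x)=\min\{\varphi_\sigma(y)+d_X(y,x):y\text{ is an attachment of }X\},
\end{equation}
where $d_X$ refers to paths whose inner vertices lie in $X$.

\section{Guarantees of the Doubled Maze}\label{sec:guarantees}

The \emph{slack} of a link of length $\lambda$ that goes from $x$ to $x'$ is $\lambda+\varphi_\sigma(x')-\varphi_\sigma(x)$.
Consider a link outside the dead parts whose slack lies in $[0,2\lambda)$.
The potential changes by at most one along each of its edges, and every inner vertex has a lower neighbor.
At inner vertices, $\partial_\sigma$ depends only on the slack.
The link contributes a vertex to $\partial_\sigma(x)$ exactly when the slack is zero, and it never contributes to $\partial_\sigma(x')$.

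\begin{lemma}\label{lem:slack}
Outside the dead parts, every link of length $\lambda$ has slack in $[0,2\lambda)$.
The slacks are as follows, where $y_k$ is the starting vertex of the wire in question.
\begin{center}
\upshape
\begin{tabular}{l|l}
link & slack\\\hline
entry link of $\pi$ & zero exactly when $\pi$ is an exit of $\sigma'$\\
track link leaving $(\pi,t)$ & $B$ if an open wire starts at $(\pi,t)$, otherwise $0$\\
link from $y_l$ to $y_{l+1}$ of an open wire & $0$\\
side link at $y_l$ of an open wire & $L+\delta(j,l)-\off(y_k)>0$\\
first link of a closed wire & $L+\delta(j,k+1)-\off(y_k)>0$\\
later link from $y_l$ to $y_{l+1}$ of a closed wire & $\delta(j,l+1)-\delta(j,l)$, which is $0$ if $l\ne z$\\
side link of a closed wire & $0$
\end{tabular}
\end{center}
Moreover, the potential increases by one along every edge from an attachment into a dead part.
\end{lemma}
\begin{proof}
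The entry link of $\pi$ has slack $w(\pi)-\varphi_{\sigma'}(\pi)+B\nu$, where $\nu=|\{b:\sigma'_b\notin S_b(\pi)\}|$.
For an exit this is zero by~\ref{M1}.
Otherwise $\nu\ge1$ and $w(\pi)-\varphi_{\sigma'}(\pi)\ge-2R$, so it is positive.
In both cases it is less than $mB+2R<2(L-2R)$.

Along a track, the offset grows by $B$ just after each column $(b,\sigma'_b,z)$ with $\sigma'_b\in S_b(\pi)$, and is otherwise constant.
These are exactly the columns in which $\pi$ has an open wire.
The same holds for the last track link, because the formula for the offset gives $mB$ at $t=C+1$.

The remaining formulas follow directly from the offsets.
Their bounds hold because $-R<\off(y_k)\le mB$, and because $\delta(j,l)\in\{0,B\}$ is nondecreasing in $l$ and can change only between $l=z$ and $l=z+1$.

The values at two attachments of a dead wing differ by less than $2R$.
For a dead column they differ by at most $mB$.
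A path from one attachment to a neighbor of another must traverse a whole link, of length at least $L-2R>mB+1$.
So at a neighbor of an attachment $y$, the minimum in~\eqref{eq:dead} equals $\varphi_\sigma(y)+1$.
\end{proof}

\begin{lemma}\label{lem:M1}
The function $\varphi_\sigma$ is a potential and satisfies~\ref{M1} for a suitable choice of the numbers $w$.
\end{lemma}
\begin{proof}
The value at the root is zero.
By Lemma~\ref{lem:slack} and~\eqref{eq:dead}, values of neighbors differ by at most one.

Inner vertices of links, vertices of dead parts, and leaves that are not exits all have lower neighbors.
A base vertex has one in the base, unless it is an exit of $\sigma'$, in which case its entry link has slack zero.
A track node has one on the next track link or on its open wire.
A new node of a closed wire has one on its side link.
A vertex of a hub outside the dead parts has one in the hub, unless it is an exit of $\sigma''$.
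Each node of an open wire, except the last, has one on the next link.
The last node of an open track wire has exactly one leaf that is an exit, and this leaf is lower.

The remaining vertices are the exits of $\sigma''$ in the live copy of $H^*$, the last nodes of open hub wires, and the leaves that are exits.
These are precisely the exits of $\sigma$, and by Lemma~\ref{lem:slack} they have no lower neighbors.
In the notation of the table of ports, their values are, respectively,
\[mB+w(\pi)-LT,\qquad\delta(j,l)+w(\pi)-L(t+M+1),\]
\[B\bigl(i-1+|J\cap\{i,\dots,m\}|\bigr)-L(t+M+1)-1.\]
In the second expression, $z$ is the only element of $S_m(\pi)$.
So each value depends only on the port, and we take it as the new $w$.
\end{proof}

\begin{lemma}\label{lem:M2}
The doubled maze satisfies~\ref{M2}.
\end{lemma}
\begin{proof}
Let $\sigma$ and $\tau$ agree in the first $a$ digits, and let $x$ be $a$-blind for both.

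\medskip\noindent\emph{Case 1: $a\le m$.}
If $x$ is in the base, it is an exit of neither $\sigma'$ nor $\tau'$.
By Lemma~\ref{lem:slack} it has no lower neighbor in a wing, and~\ref{M2} for $Z$ applies.

Otherwise, by~\ref{G1}, $x$ lies in a wing $X$ that is dead for both secrets.
We claim that a base port $\pi$ that does not own $x$ cannot attain the minimum in~\eqref{eq:dead}.
A shortest path from $\pi$ to $x$ in $X$ runs through vertices owned by $\pi$ until it first meets a hub root.
It gets there along the whole track, or along a part of the track followed by a part of one track wire and a side link.
In both cases some helper has a copy of this initial segment, which starts at $r$ and is shorter by $w(\pi)+2R$.
Since $\varphi_{\sigma'}(\pi)+w(\pi)+2R>0$, the attachment $r$ gives a strictly smaller value than $\pi$.
The same holds for $\tau$.

Thus only $r$ and the owner of $x$, if it has one in $\Pi$, can attain the minimum.
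By~\ref{G2} such an owner is $a$-blind in $Z$, so by~\ref{M2} it has the same value under both secrets.
Hence the minimum in~\eqref{eq:dead} and the set of minimizing attachments are the same under both.
The lower neighbors of $x$ are exactly its neighbors on shortest paths in $X$ to these attachments, so they are the same too.

\medskip\noindent\emph{Case 2: $a>m$.}
Now $\sigma'=\tau'$, so the same wing and the same columns are live.
The values on the base, on the entry links and in dead wings depend only on $\sigma'$.
The same is true in a dead column $t$ and at its attachments, since there the outcome of the comparison $(b,\sigma'_b,z)<t$ does not depend on $z$.
This settles the case in which $x$ lies in one of these parts.

For the other vertices we use that all their guesses at digit $2m$ are wrong.
We describe the situation under $\sigma$, and it is identical under $\tau$.

\begin{itemize}
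\item Let $x$ be a node $(\pi,t)$ with $t=(i,v,j)$, or an inner vertex of the track link leaving it.
By~\ref{G4} we have $j\ne z$.
So this link has slack zero, and the only lower neighbor of $x$ is the next vertex of the track.

\item Let $x$ lie in a hub.
By~\ref{G3} it is $(a-m)$-blind for $\sigma''$ and $\tau''$ as a vertex of $Z$.
It is therefore not an exit there, and by Lemma~\ref{lem:slack} all its lower neighbors lie in the hub.
They are the same under both secrets by~\ref{M2} for $Z$.

\item Let $x$ be any other vertex of a wire, of its side links or of its leaves.
By~\ref{G3} or~\ref{G4} the wire is closed.
Its side links have slack zero, and its leaves are higher than their neighbor.
If $x$ is a new node $y_l$ with $l\le M$, or lies on the link from such a node to $y_{l+1}$, then $l\ne z$ by~\ref{G5} and that link has slack zero.
This determines $\partial_\sigma(x)$, unless $x$ is an inner vertex of the first link of the wire.

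For a track wire of $\pi$ in column $t=(i,v,j)$, the first link has slack $L+\delta(j,1)-\off(\pi,t)$.
Here $v=\sigma'_i\in S_i(\pi)$.
So the index $b=i$ contributes $B$ to the offset if $z<j$, and $0$ otherwise.
This contribution cancels $\delta(j,1)$.
The contributions of the other indices depend only on $\sigma'$, and hence so does the slack.

For a hub wire from port $\pi$ in row $k$, rule~\ref{G5} gives $k\ne z$.
So the first link has slack $L-\varphi_{\sigma''}(\pi)$.
By~\ref{G3} and~\ref{M2} for $Z$, this equals $L-\varphi_{\tau''}(\pi)$.
\end{itemize}

It remains to compare values when $x$ is a port outside the dead parts.
Note that $\delta(j,M+1)=B$ for every $z$.
If $x$ is a port of $H^*$ or of $H(t,M+1)$, its offset is $mB+\varphi_{\sigma''}(x)$ or $B+\varphi_{\sigma''}(x)$, and~\ref{M2} for $Z$ applies.
Otherwise $x$ is the last new node of a closed wire, whose offset is $L+B$, or a leaf that is higher by one than such a node.
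\end{proof}

\begin{lemma}\label{lem:M3}
The doubled maze satisfies~\ref{M3}.
\end{lemma}
\begin{proof}
Let $e$ be an exit of $\tau$ that minimizes $f=\varphi_\sigma+\varphi_\tau$.
It lies in wing number $\tau'_m$, which we call $X$.

Suppose first that $\sigma'_m=\tau'_m$, so that $X$ is live for both secrets.
Along a helper's track and wire, the root of $H(t,M+1)$ is within distance $(t+M+2)L-2R$ of $r$.
Every port of column $t$ is within distance $L+1$ of that hub root.
Hence all ports of $X$ outside $H^*$ are within distance $(T-1)L$ of $r$, and $f\ge-2(T-1)L$ on them.
At the root of $H^*$ we have $f=2(mB-TL)<-2(T-1)L$.
So $e$ lies in $H^*$, where it is an exit of $\tau''$ that minimizes $\varphi_{\sigma''}+\varphi_{\tau''}$.
Its shifted guesses are right for $\tau$ by~\ref{M3} for $Z$, and its only other guess is $(m,\tau'_m)$.

Suppose now that $X$ is dead for $\sigma$.
Choose an attachment $y$ with $\varphi_\sigma(e)=\varphi_\sigma(y)+d_X(y,e)$.
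Since $\varphi_\tau(e)\ge\varphi_\tau(y)-d_X(y,e)$, we get $f(e)\ge f(y)$, and by minimality equality holds.
Thus $y$ minimizes $\varphi_{\sigma'}+\varphi_{\tau'}$ on the base, and $\varphi_\tau$ decreases at every step of a shortest path from $y$ to $e$ in $X$.
By Lemma~\ref{lem:slack} applied to $\tau$, the vertex $y$ is an exit of $\tau'$.
Its guesses are then right for $\tau'$ by~\ref{M3} for $Z$.

The track of $y$ has its first open wire in column $(1,\tau'_1,\tau''_m)$.
Again by Lemma~\ref{lem:slack}, the decreasing path must follow the track to this wire, and then the wire to a leaf.
So the guesses of $e$ are those of $y$, together with $(m,\tau'_m)$ and $(2m,\tau''_m)$.
All of them are right for $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maze}]
By Lemmas~\ref{lem:M1}--\ref{lem:M3}, doubling produces a maze.
The width starts at $2$ and grows by $3$ in each step, so $2^\kappa\le m^3$ throughout.
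One step creates $(mM)^{\bigo(1)}$ copies of $Z$, and $(mM)^{\bigo(1)}|\Pi|$ nodes, leaves and links.
Each link has length $(mM)^{\bigo(1)}R$, and every vertex is within distance $\bigo(TL)$ of the root.
So $|\Pi|$ and $R$ grow by factors of $(mM)^{\bigo(1)}$, and the new graph has $(mM)^{\bigo(1)}(|V(Z)|+|\Pi|R)$ vertices.
After $\log_2m-1$ steps all three quantities are $(mM)^{\bigo(\log m)}$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:main}

\mainthm*
\begin{proof}
Let $m$ be the power of two with $Q\le m<2Q$, and let $M=16m^2$.
Take the maze $Z$ of Lemma~\ref{lem:maze}, and the graphs $G$ of Section~\ref{sec:generic} for a power of two $N\le n$ chosen below.

\medskip\noindent\emph{Reducing the degree.}
Even with all possible edges at the vertices $t_u$ present, every degree in $G$ is at most $|V(Z)|+2$.
Let $2^k$ be the least power of two that is at least this number.
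A \emph{connector} has $2^k+1$ \emph{terminals}.
Each terminal is the root of a complete binary tree of depth $k$ that has one leaf for every other terminal.
For each pair of terminals, the two corresponding leaves are adjacent.
Any two terminals are at distance $\lambda=2k+1$.

Replace each vertex of $G$ by a connector.
Call one terminal its \emph{center}, and assign a different terminal to each possible incident edge.
For each edge that is present in $G$, join its two terminals.
The resulting graph is connected and has maximum degree $3$, and its vertex set does not depend on the secrets.

Since $\ell=\log_2N\le Q$, there is a number $W_0=Q^{\bigo(\log Q)}$, independent of $N$, such that this graph has at most $NW_0$ vertices and diameter at most $W_0$.
Choose $c$ so that $W\ge64QW_0$, and let $N$ be the largest power of two not exceeding $n/W_0$.
Then
\begin{equation}\label{eq:N}
N\ge32Q\cdot n/W\ge32Q.
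\end{equation}
To reach exactly $n$ vertices, hang a binary tree of depth at most $\log_2n$ by a single edge from the center of the connector of $r$.
Call the result $G'$.
Our family consists of these graphs, for all choices of the secrets, under one fixed numbering of the vertices.
Their diameter is at most $W$.
The target is the center of the connector of $t=t_{u^*}$.

\medskip\noindent\emph{Simulating a query.}
Consider a terminal in the connector of a vertex $x\ne t$, and a simple path from it to the target.
If the path uses $s$ edges between connectors, then $s\ge d_G(x,t)$, and each of these edges is followed by at least $\lambda$ steps inside a connector.
Another $\lambda$ steps are needed unless the path starts with such an edge.
Hence the terminal is at distance $(\lambda+1)d_G(x,t)$ from the target if it belongs to an edge of $G$ that leads closer to $t$.
Otherwise its distance is larger by $\lambda$.
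Only in the first case does a shortest path start with an edge that leaves the connector.

One full query at $x$ in $G$ therefore determines the distances from all vertices of this connector to the target, up to a common additive constant.
It also determines all correct replies at these vertices.
If $x=t$, the full query returns the empty set, which identifies $u^*$.
In the added tree, the correct reply is always the parent.

\medskip\noindent\emph{Simulating a probe.}
An adjacency list in $G'$ depends on at most one secret.
Any two terminals in connectors of $Z^+$ are at distance less than $(\lambda+1)D_0$, whereas crossing a region takes more than $2(\lambda+1)D_0$ steps.
So a shortest path in $G'$ visits only those regions that contain its ends.
Each probe can thus be answered after at most two reads.

\medskip\noindent\emph{Conclusion.}
The strategy yields an algorithm for the game of Lemma~\ref{lem:game} that uses at most $2P$ reads and $Q$ full queries, and succeeds with probability at least $\frac12$.
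Hence $2P+Q+1\ge N/4$.
By~\eqref{eq:N} and $n/W\ge1$, we get $2P\ge8Qn/W-2Q\ge6Qn/W$, and so $P\ge n/W$.
\end{proof}

\maincor*
\begin{proof}
A strategy for noise $p$ can be run on noiseless replies by corrupting each of them with probability $p$, say into the claim that the queried vertex is the target.
(If the target itself is queried, we stop and output it.)
So Theorem~\ref{thm:main} applies, with $Q$ the larger of the query budget and $\lceil\log_2n\rceil$.
The average time per query is at least $n/(WQ)$ in the worst case.
In case~(i) we have $WQ=(\log n)^{\bigo(\log\log n)}$, and in case~(ii) we have $WQ=n^{o(1)}$.
For fixed $\varepsilon$, on the graphs of case~(i) the expression $n^{1-\alpha}(\varepsilon^{-1}D\Delta\log n)^{\bigo(1)}$ equals $n^{1-\alpha+o(1)}$, which is below the lower bound.
\end{proof}

The corollary also holds for expected budgets, provided the success probability is at least $\frac34$.
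Indeed, stopping the strategy when it exceeds eight times either expectation loses probability at most $\frac14$.

\section{Open Problems}

Can the factor $Q^{\bigo(\log Q)}$ be replaced by $Q^{\bigo(1)}$, both in the lower bound and in the diameter?
Theorem~\ref{thm:main} gives nothing once $\log Q$ exceeds a constant multiple of $\sqrt{\log n}$.
It therefore leaves open whether $n^{o(1)}$ queries allow time $n^{1-\alpha}$, for some $\alpha>0$, on all graphs of bounded degree.

We have counted preprocessing as part of the running time.
Could an index of almost linear size, built once for the graph, support searches with $\bigo(\log n)$ queries in truly sublinear time?

Finally, our bound concerns only the first term of~\eqref{eq:dlu}.
It would be interesting to know whether the term $\varepsilon^{-2}D\Delta\log n$ is needed when samples from the weights are provided for free.

\end{document}
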